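\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,d}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Tails of Optimal Wealth in Pairs Trading with Tracking Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon consumption and investment with utility
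$U(x)=-x^{-\gamma}$, $\gamma>0$, when an Ornstein--Uhlenbeck spread is
observed but can be traded only through an imperfectly correlated
instrument. The market is incomplete, and no closed form for the optimal
control is known. We nevertheless find the exact asymptotics of the upper
and lower tails of optimal wealth and consumption at every positive time
up to maturity. The tails are power laws with slowly varying corrections.
The unknown solution of the Hamilton--Jacobi--Bellman equation enters them
only through its value at the initial point. For every nonzero real moment
we obtain an explicit critical time, possibly infinite, and decide whether
the moment is finite at that time. If the spread reverts to zero and the
critical time of the first moment precedes maturity, expected wealth at
that time is finite if and only if the spread starts at zero and the
squared correlation exceeds $1/2$. The tail and moment theorems cover the
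incomplete Kim--Omberg model with any long-run mean.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider a pairs trader who observes an Ornstein--Uhlenbeck spread but
holds an instrument that tracks it with an error. The squared correlation
$\omega<1$ between the two is the fraction of the spread's variance that
can be hedged. Consumption and terminal wealth are both valued by
$U(x)=-x^{-\gamma}$, $\gamma>0$. We ask how heavy the tails of optimal
wealth and consumption are, and how they depend on $\omega$.

For exact tracking, Kabanov and Kozhevnikov~\cite{KK} solved the problem
with a positive power exponent, and Kozhevnikov~\cite{K} solved it with a
negative one. Let $r$ be the interest rate and $\kappa$ the mean-reversion
rate. It is shown in~\cite{K} that optimal wealth is bounded if
$r\le\kappa$, and that its mean explodes at a finite critical time if
$r>\sqrt{2+\gamma}\,\kappa$. When that time precedes maturity, the mean is
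still finite there if and only if the spread starts at zero. The proofs
use an explicit solution of the Hamilton--Jacobi--Bellman (HJB) equation.
As in Wachter~\cite{W}, this solution is available because the market is
complete.

With tracking error we are in the incomplete market of Kim and
Omberg~\cite{KO}, who solved the terminal-wealth problem. Campbell and
Viceira~\cite{CV} gave an approximate solution with consumption in discrete
time. Existence and verification theorems for consumption in incomplete
factor models can be found in~\cite{HNS,GW,GHH,BL}. On an infinite horizon,
Gutekunst, Herdegen and Hobson~\cite{GHH} also studied the
consumption--wealth ratio for large values of the factor. Their criterion
for its logarithmic derivative to vanish at infinity does not cover the
Kim--Omberg model \cite[Section~4.4.3]{GHH}. These works describe the
value function and the feedback. To our knowledge, the tails of the
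resulting processes have not been determined.

Sharp tails are known for the stock price in the Stein--Stein model, whose
logarithm is a quadratic functional of Brownian motion; see Gulisashvili
and Stein~\cite{GS} and Deuschel, Friz, Jacquier and Violante~\cite{DFJV}.
Gulisashvili, Viens and Zhang~\cite{GVZ} treated uncorrelated Gaussian
volatility models by isolating the largest eigenvalue, an idea that goes
back to Zolotarev~\cite{Z}.

We use the same idea for the quadratic part of log-wealth. The new
difficulty is the remaining part, which contains the unknown hedging
demand. Starting from a barrier built on the myopic consumption rate, as
in~\cite{GHH}, we prove that the hedging demand decays like the reciprocal
of the spread, and we find the coefficient. The demand is therefore too
small to change the tail exponent. Its accumulated effect, however,
diverges logarithmically. On the paths responsible for extreme wealth
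before maturity, a spread of size $z$ multiplies wealth by a factor of
order $|z|^{-2\omega}$.

This leads to the exact tail asymptotics of Theorem~\ref{thm:tails} and to
the classification of all moments in Theorem~\ref{thm:moments}. Any
tracking error replaces the deterministic bound of~\cite{K} by a power
tail. The exceptional finiteness of expected wealth at the critical time
survives precisely when $|z|^{-2\omega}$ is integrable at infinity, that
is, when more than half of the variance can be hedged. A second
exceptional case appears for negative moments of consumption, and it is
governed by the unhedgeable fraction $1-\omega$.

The model and the results are stated in Section~\ref{sec:model}.
Section~\ref{sec:hjb} contains the estimates for the HJB equation, and
Section~\ref{sec:verification} verifies the optimal control. The tail and
moment theorems are proved in Section~\ref{sec:tails}, with the help of a
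Gaussian lemma established in Appendix~\ref{app:laplace}.

\section{Model and main results}\label{sec:model}

Let $W^1$ and $W^2$ be independent Brownian motions with their augmented
filtration. Our standing assumptions are
\begin{equation}\label{eq:assumptions}
\kappa,\ell,\gamma,\beta,x,T\in(0,\infty),\qquad r,\delta\ge0,\qquad
\mu,s\in\R,\qquad |\varrho|<1.
\end{equation}
Put $\omega=\varrho^2$, $\bar\varrho=\sqrt{1-\omega}$ and
$W=\varrho W^1+\bar\varrho W^2$. The spread, measured in units of its
volatility, and the wealth generated by a position $a$ and a consumption
rate $c$ satisfy
\begin{align}
dS_v&=(\mu-\kappa S_v)\dd v+dW_v,& S_0&=s,\label{eq:S}\\
dX_v&=(rX_v-\ell a_vS_v-c_v)\dd v+a_v\dd W^1_v,& X_0&=x.\label{eq:X}
\end{align}
This is the Kim--Omberg market with market price of risk $-\ell S$.

In pairs trading, $\mu=0$ and the traded instrument has excess gain
$dS_v-rS_v\dd v+\sigma_0\dd B_v$. Here $\sigma_0>0$, and the Brownian
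motion $B$ is independent of $W$. After rescaling the position we
obtain~\eqref{eq:X} with
\begin{equation}\label{eq:pairs}
\mu=0,\qquad \omega=\frac1{1+\sigma_0^2},\qquad \varrho=\sqrt\omega,\qquad
\ell=(\kappa+r)\sqrt\omega.
\end{equation}
The model of~\cite{K} corresponds to $\sigma_0=0$. Our theorems do not
require~\eqref{eq:pairs}.

A predictable pair $(a,c)$ is admissible if, almost surely, $c\ge0$,
$\int_0^T(a_v^2+c_v)\dd v<\infty$ and $X\ge0$ on $[0,T]$. With
$U(0)=-\infty$, the investor maximizes
\[
J(a,c)=\E\left[\int_0^Te^{-\delta v}U(c_v)\dd v
 +\beta e^{-\delta T}U(X_T)\right].
\]
We use the notation
\[
k:=\frac{\ell}{1+\gamma},\qquad \alpha:=\frac{\gamma k^2}{2},\qquad
b:=\gamma\varrho k-\kappa,\qquad n:=1+\gamma(1-\omega),
\]
\[
\eta(s):=\frac{r\gamma+\delta}{1+\gamma}+\alpha s^2,\qquad
\cL f:=f_v+\frac12f_{ss}+(\mu+bs)f_s.
\]
The function $\eta$ is the myopic consumption rate. The first theorem is
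of a standard type and identifies the processes to be studied.

\begin{theorem}\label{thm:control}
Under~\eqref{eq:assumptions}, the problem
\begin{equation}\label{eq:u}
\cL u+\frac{n-1}{2}\,\frac{u_s^2}{u}-\eta u+1=0,\qquad
u(\cdot,T)=\beta^{1/(1+\gamma)},
\end{equation}
has a bounded positive classical solution $u$ such that
$\sup J=-x^{-\gamma}u(s,0)^{1+\gamma}$. With $A:=u_s/u$, the feedback
\begin{equation}\label{eq:feedback}
a_v^*=X_v^*\bigl(\varrho A(S_v,v)-kS_v\bigr),\qquad
c_v^*=\frac{X_v^*}{u(S_v,v)}
\end{equation}
is optimal, and every optimal control agrees with it
$dv\otimes d\P$-almost everywhere.
\end{theorem}

For real $m\ne0$, put
\[
\kappa_m:=\kappa+mk\varrho,\qquad
\Delta_m:=m(m+1+\gamma)k^2-\kappa_m^2,\qquad \zeta_m:=\sqrt{|\Delta_m|},
\]
and let $(h_m,\psi_m)$ be the solution of
\begin{equation}\label{eq:system}
\dot h=\psi-\kappa_mh,\qquad
\dot\psi=\kappa_m\psi-m(m+1+\gamma)k^2h
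\end{equation}
with $h(0)=0$ and $\psi(0)=1$. The \emph{critical time} $H(m)$ is the first
positive zero of $\psi_m$. Since $\ddot\psi_m=-\Delta_m\psi_m$ and
$\dot\psi_m(0)=\kappa_m$,
\begin{equation}\label{eq:H}
H(m)=
\begin{cases}
\zeta_m^{-1}\bigl(\pi/2+\arctan(\kappa_m/\zeta_m)\bigr),&\Delta_m>0,\\[2pt]
\zeta_m^{-1}\operatorname{artanh}(\zeta_m/|\kappa_m|),
 &\Delta_m\le0,\ \kappa_m<-\zeta_m,\\[2pt]
\infty,&\text{otherwise}.
\end{cases}
\end{equation}
The second expression is read as $1/|\kappa_m|$ if $\zeta_m=0$. We also
define
\begin{equation}\label{eq:Q}
Q_v:=-k\int_0^vS_\theta\dd W^1_\theta
 +\frac{(1+\gamma)k^2}{2}\int_0^vS_\theta^2\dd\theta,\qquad
e_m:=(\varrho\psi_m-mkh_m,\ \bar\varrho\psi_m).
\end{equation}
When $v=H(m)<\infty$, let
\begin{equation}\label{eq:constants}
\begin{gathered}
s_m:=-\mu\int_0^v\psi_m\dd\theta,\qquad
\varsigma:=\Bigl(\int_0^v|e_m|^2\dd\theta\Bigr)^{1/2},\qquad
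\lambda:=\frac{s-s_m}{\varsigma},\qquad
\Upsilon:=\frac{\alpha h_m(v)^2}{\varsigma^2},\\
N:=\frac1\varsigma\int_0^ve_m\cdot d(W^1,W^2),\qquad
\Theta:=\E\exp\Bigl\{mQ_v-\frac{N^2}{2}-\lambda N\Bigr\}.
\end{gathered}
\end{equation}
None of these objects depends on $u$.

\begin{theorem}[Exact tails]\label{thm:tails}
Assume~\eqref{eq:assumptions} and fix $v\in(0,T]$. The equation $H(m)=v$
has exactly one positive root $m_+(v)$ and one negative root $m_-(v)$.
Let $m$ be either root, and let
\[
(Z,\chi)=(c_v^*,\,1-\omega)\qquad\text{or, if $v<T$,}\qquad
(Z,\chi)=(X_v^*,\,-\omega).
\]
Then, as $y\to\infty$,
\begin{equation}\label{eq:tail}
\P(Z^m>y)\sim C_*\,\frac{(2\log y)^{m\chi-1/2}}{y}\,
\cosh\bigl(\lambda\sqrt{2\log y}\bigr),
\end{equation}
where the constant
\[
C_*=\sqrt{\frac2\pi}\,\Theta e^{-\lambda^2}
\left[\frac{x\,\Upsilon^\chi}{u(s,0)^{\omega}}
\exp\Bigl\{\Bigl(\frac{r-\delta}{1+\gamma}+2(1-\omega)\kappa_m\Bigr)v\Bigr\}
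\right]^m
\]
is positive and finite.
\end{theorem}

The positive root describes the tail at infinity and the negative root the
tail at zero. Terminal wealth is covered by the identity
$X_T^*=\beta^{1/(1+\gamma)}c_T^*$.

\begin{theorem}[Finiteness of moments]\label{thm:moments}
Assume~\eqref{eq:assumptions} and let $m\ne0$. For $0<v<T$,
\[
\E(X_v^*)^m<\infty\quad\Longleftrightarrow\quad v<H(m)\quad\text{or}\quad
\bigl(v=H(m),\ s=s_m,\ m\omega>\tfrac12\bigr).
\]
For $0<v\le T$,
\[
\E(c_v^*)^m<\infty\quad\Longleftrightarrow\quad v<H(m)\quad\text{or}\quad
\bigl(v=H(m),\ s=s_m,\ m(1-\omega)<-\tfrac12\bigr),
\]
and $X_T^*$ obeys the same criterion as $c_T^*$. In particular, if $\mu=0$
and $H(1)<T$, then
\[
\E X^*_{H(1)}<\infty\quad\Longleftrightarrow\quad
s=0\ \text{ and }\ \varrho^2>\tfrac12.
\]
\end{theorem}

\section{Asymptotic solution of the HJB equation}\label{sec:hjb}

We write $\br s=\sqrt{1+s^2}$. In this section $s$ is a variable, and $C$
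denotes a large constant that does not depend on $(s,v)$ and may change
from line to line.

\subsection{The HJB equation}

Substituting $-x^{-\gamma}u(s,v)^{1+\gamma}$ into the HJB equation
gives~\eqref{eq:u} and~\eqref{eq:feedback}. We do not rely on this
derivation, since optimality is checked directly in
Section~\ref{sec:verification}. The power transformation $w=u^n$ of
Zariphopoulou~\cite{Za} turns~\eqref{eq:u} into
\begin{equation}\label{eq:w}
\cL w-n\eta w+nw^{1-1/n}=0,\qquad w(\cdot,T)=\beta^{n/(1+\gamma)}.
\end{equation}

\begin{lemma}\label{lem:existence}
Problem~\eqref{eq:w} has a solution that is continuous on $\R\times[0,T]$,
smooth for $v<T$, and satisfies $(\alpha s^2+C_0)^{-n}\le w\le C$ for some
$C_0\ge1$.
\end{lemma}

\begin{proof}
Let $\underline w=(\alpha s^2+C_0)^{-n}$. The ratio
$\cL\underline w/\underline w$ is bounded uniformly in $s$ and $C_0\ge1$.
At $\underline w$, the left-hand side of~\eqref{eq:w} equals
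$\cL\underline w+n(C_0-\eta(0))\underline w$. For large $C_0$ this is
nonnegative, and also $\underline w\le\beta^{n/(1+\gamma)}$. At
$\overline w=(\beta^{1/(1+\gamma)}+T-v)^n$, the left-hand side equals
$-n\eta\overline w\le0$.

Consider the equation on $(-L,L)\times[0,T)$ with the value
$\beta^{n/(1+\gamma)}$ on the terminal and lateral boundary. Then
$\underline w$ and $\overline w$ are ordered lower and upper solutions, and
the nonlinearity is smooth between them. Such a Dirichlet problem has a
classical solution between the two \cite[Chapter~2]{Pao}. Local parabolic
estimates are uniform in $L$, and they hold up to $v=T$ because the
terminal value is constant. A subsequence therefore converges to the
required solution as $L\to\infty$.
\end{proof}

From now on, $w$ is this solution, $u=w^{1/n}$ and $A=u_s/u=w_s/(nw)$.

\subsection{A linear estimate}

Let $dY_\theta=(\mu+bY_\theta)\dd\theta+dW_\theta$ with $Y_v=s$. Then
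$Y_\theta=e^{b(\theta-v)}s+G_\theta$, where the Gaussian process $G$ does
not depend on $s$ and has bounded mean and variance.

Let $f$ be continuous on $\R\times[0,T]$ and of class $C^{2,1}$ for $v<T$,
and let $V$ be continuous and bounded below. If $f$ and $g:=\cL f-Vf$ have
polynomial growth, It\^o's formula and dominated convergence give
\begin{equation}\label{eq:FK}
f(s,v)=\E\Bigl[\Gamma_Tf(Y_T,T)
 -\int_v^T\Gamma_\theta\,g(Y_\theta,\theta)\dd\theta\Bigr],\qquad
\Gamma_\theta:=e^{-\int_v^\theta V(Y_\tau,\tau)\dd\tau}.
\end{equation}
To allow for a boundary layer at maturity, we write $g=O^*(\br s^{-j})$ if
\[
|g(s,v)|\le C\br s^{-j}+C\br s^{C}e^{-(T-v)s^2/C}.
\]
Multiplication by a function of order $\br s^{i}$ turns $O^*(\br s^{-j})$
into $O^*(\br s^{i-j})$.

\begin{lemma}\label{lem:linear}
In the setting of~\eqref{eq:FK}, if $V\ge\alpha s^2-C$ and
$g=O^*(\br s^{-j})$, then $f=O^*(\br s^{-j-2})$.
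\end{lemma}

\begin{proof}
For each real $i$ we have $\br{y+z}^i\le C\br y^i\br z^{|i|}$, so
$\E\br{Y_\theta}^i\le C\br s^i$. Let $\bar Y$ be the average of $Y$ over
$[v,\theta]$. By Jensen's inequality,
$\Gamma_\theta\le Ce^{-\alpha(\theta-v)\bar Y^2}$. Each of $\bar Y$ and
$Y_\theta$ is Gaussian, with bounded variance and with squared mean at
least $s^2/C-C$. For such a variable $F$ and bounded $\tau\ge0$,
\[
\E e^{-\tau F^2}
\le\exp\Bigl\{-\frac{\tau(\E F)^2}{1+2\tau\operatorname{Var}F}\Bigr\}
\le Ce^{-\tau s^2/C}.
\]
For fixed $i\in\R$ and $\varepsilon>0$, H\"older's inequality now gives
\[
\E\bigl[\Gamma_\theta\br{Y_\theta}^i\bigr]\le C\br s^ie^{-(\theta-v)s^2/C},
\qquad
\E\bigl[\Gamma_\theta\br{Y_\theta}^ie^{-\varepsilon(T-\theta)Y_\theta^2}\bigr]
\le C\br s^ie^{-(T-v)s^2/C}.
\]
Insert these bounds in~\eqref{eq:FK} and use
$\int_0^Te^{-\tau s^2/C}\dd\tau=O(\br s^{-2})$.
\end{proof}

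\subsection{The feedback for large spreads}

\begin{proposition}\label{prop:asymptotics}
The function $A$ is continuous on $\R\times[0,T]$, and on this set
\begin{equation}\label{eq:global}
\frac1{C\br s^2}\le u\le C,\qquad |A|\le C\,\frac{1+\log\br s}{\br s}.
\end{equation}
There is a constant $C_1$ such that
\begin{equation}\label{eq:sharp}
\Bigl|\frac1u-\eta-2b\Bigr|\le\frac C{\br s},\qquad
|sA+2|\le\frac C{\br s^2}
\end{equation}
whenever $(T-v)\br s^2\ge C_1\log\br s$. For each $T'<T$, the
bounds~\eqref{eq:sharp} hold on all of $\R\times[0,T']$, with $C$ depending
on $T'$.
\end{proposition}

\begin{proof}
The bounds for $u$ come from Lemma~\ref{lem:existence}. For $w_1,w_2>0$,
put $p(w_1,w_2)=\int_0^1(\tau w_1+(1-\tau)w_2)^{-1/n}\dd\tau$. Then
\[
n\bigl(w_1^{1-1/n}-w_2^{1-1/n}\bigr)=(n-1)\,p(w_1,w_2)(w_1-w_2),\qquad
p(w_1,w_2)\le\min\{w_1,w_2\}^{-1/n}.
\]

\textit{The consumption rate.}
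Choose a smooth positive function $\phi(s)$ equal to $(\eta(s)+2b)^{-n}$
for large $|s|$. Increasing $C_0$, we may assume that
$\phi\ge(\alpha s^2+C_0)^{-n}$. Since $\cL\phi/\phi=-2nb+O(\br s^{-1})$,
\[
\cL\phi-n\eta\phi+n\phi^{1-1/n}=O(\br s^{-2n-1}).
\]
Subtracting this from~\eqref{eq:w} gives
$(\cL-V)(w-\phi)=O(\br s^{-2n-1})$, where
\[
V=n\eta-(n-1)p(w,\phi)\ge\alpha s^2-(n-1)C_0.
\]
Lemma~\ref{lem:linear} yields the first of the relations
\begin{equation}\label{eq:value}
w-\phi=O^*(\br s^{-2n-3}),\qquad \frac1u-\eta-2b=O^*(\br s^{-1}).
\end{equation}
The second follows from
$|w^{-1/n}-\phi^{-1/n}|\le(\alpha s^2+C_0)^{n+1}|w-\phi|$.

\textit{Growth of the derivative.}
For $0<\varepsilon\le1$, let a superscript $\varepsilon$ denote evaluation
at $(s+\varepsilon e^{bv},v)$. This shift commutes with $\cL$. The bounded
function $f=(w^\varepsilon-w)/\varepsilon$ vanishes at $v=T$ and satisfies
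\[
\cL f-\bigl(n\eta-(n-1)p(w^\varepsilon,w)\bigr)f
=nw^\varepsilon\,\frac{\eta^\varepsilon-\eta}{\varepsilon}=O(\br s).
\]
The coefficient in parentheses is at least $\alpha s^2-C\br s$, so it is
bounded below. All these bounds are uniform in $\varepsilon$.
Applying~\eqref{eq:FK} and letting $\varepsilon\downarrow0$ gives
$|w_s|\le C(T-v)\br s$. In particular, $w_s$ and $A$ are continuous up to
$v=T$ and vanish there.

\textit{The hedging demand.}
Differentiation of~\eqref{eq:w} gives
\begin{equation}\label{eq:ws}
(\cL-V_1)w_s=2n\alpha sw,\qquad
V_1:=n\eta-\frac{n-1}{u}-b\ge\alpha s^2-C.
\end{equation}
By~\eqref{eq:value}, $V_1=\eta+2b+O^*(1)$. Moreover,
$(\eta+2b)\phi'=-2n\alpha s\phi$ for large $|s|$, and both $\phi'$ and
$\cL\phi'$ are $O(\br s^{-2n-1})$. Hence
\[
(\cL-V_1)(w_s-\phi')=2n\alpha s(w-\phi)+O^*(\br s^{-2n-1})
=O^*(\br s^{-2n-1}).
\]
By Lemma~\ref{lem:linear}, $w_s-\phi'=O^*(\br s^{-2n-3})$. Therefore
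\[
nA-\frac{\phi'}{\phi}
=\frac{w_s-\phi'}{w}-\frac{\phi'}{\phi}\,\frac{w-\phi}{w}=O^*(\br s^{-3}).
\]
As $s\phi'/\phi=-2n+O(\br s^{-2})$, we obtain $sA+2=O^*(\br s^{-2})$. If
$C_1$ is large and $(T-v)\br s^2\ge C_1\log\br s$, the exponential terms
here and in~\eqref{eq:value} are $O(\br s^{-2})$. This
proves~\eqref{eq:sharp}. The points with $v\le T'$ that violate the
condition form a bounded set, which gives the last assertion.

\textit{The boundary layer.}
By~\eqref{eq:w}, $\cL w=n(\eta-1/u)w$. Thus
\[
L_\theta:=\frac{w(Y_\theta,\theta)}{w(s,v)}
\exp\Bigl\{-n\int_v^\theta\Bigl(\eta-\frac1u\Bigr)(Y_\tau,\tau)\dd\tau\Bigr\}
\]
is a positive local martingale. Since $\eta-1/u\ge-C_0$, we have
$L_\theta\le C\br s^{2n}$, and so $\E L_\theta=1$. Jensen's inequality
under the density $L_\theta$ gives
\[
\E[L_\theta|G_\theta|]
\le\bigl(\E[L_\theta|G_\theta|^{2n}]\bigr)^{1/(2n)}\le C\br s.
\]
Apply~\eqref{eq:FK} to~\eqref{eq:ws} and use $V_1\ge n(\eta-1/u)-|b|$. We
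find
\[
|A(s,v)|\le C\int_v^T\E[L_\theta|Y_\theta|]\dd\theta\le C(T-v)\br s.
\]
This gives the bound for $A$ in~\eqref{eq:global} when $|s|\le1$ or
$(T-v)\br s^2<C_1\log\br s$. At all other points the bound follows
from~\eqref{eq:sharp}.
\end{proof}

\section{Verification}\label{sec:verification}

We prove Theorem~\ref{thm:control} by the martingale method for incomplete
markets~\cite{KLSX}. Once the deflator has been chosen, the argument is
that of~\cite[Section~4]{K}.

\subsection{Representation of wealth and consumption}

Write $A_v=A(S_v,v)$ and $K=x/u(s,0)$. Define
\[
\xi_v:=e^{-rv}\,\cE\Bigl(\ell\int_0^\cdot S_\theta\dd W^1_\theta
 +(1+\gamma)\bar\varrho\int_0^\cdot A_\theta\dd W^2_\theta\Bigr)_v,
\]
and put $c_v^*:=K(e^{\delta v}\xi_v)^{-1/(1+\gamma)}$ and
$X_v^*:=u(S_v,v)c_v^*$. In terms of~\eqref{eq:Q},
\begin{equation}\label{eq:logc}
\begin{split}
\log c_v^*&=\log K+\frac{r-\delta}{1+\gamma}\,v+Q_v+R_v,\\
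R_v&:=-\bar\varrho\int_0^vA_\theta\dd W^2_\theta
 +\frac{(1+\gamma)(1-\omega)}{2}\int_0^vA_\theta^2\dd\theta.
\end{split}
\end{equation}
It\^o's formula and~\eqref{eq:u} give, along $(S_v,v)$,
\begin{align*}
\frac{dc^*}{c^*}&=\Bigl(\frac{r-\delta}{1+\gamma}
 +\frac{2+\gamma}{2}\bigl(k^2S^2+(1-\omega)A^2\bigr)\Bigr)\dd v
 -kS\dd W^1-\bar\varrho A\dd W^2,\\
\frac{du}{u}&=\Bigl(\eta-\frac1u-\gamma\varrho kSA
 -\frac{\gamma(1-\omega)}{2}A^2\Bigr)\dd v
 +\varrho A\dd W^1+\bar\varrho A\dd W^2.
\end{align*}
The covariation of the two right-hand sides is
$-(\varrho kSA+(1-\omega)A^2)\dd v$. In the product rule the terms in $A^2$
and $dW^2$ cancel, leaving
\[
\frac{dX^*}{X^*}=\Bigl(r-\frac1u-\ell S(\varrho A-kS)\Bigr)\dd v
 +(\varrho A-kS)\dd W^1,\qquad X_0^*=x.
\]
Thus $X^*$ is the wealth of the control~\eqref{eq:feedback}. The control is
continuous and $X^*>0$, so it is admissible.

\subsection{Optimality and uniqueness}

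For an admissible control, put
$\Pi_v=\xi_vX_v+\int_0^v\xi_\theta c_\theta\dd\theta$. By~\eqref{eq:X},
this is a nonnegative local martingale, and hence $\E\Pi_T\le x$. For the
candidate we have $\xi c^*\le K\xi^{\gamma/(1+\gamma)}$ and $u\le C$, so
$\sup\Pi^*$ is at most a constant multiple of
$(\sup\xi)^{\gamma/(1+\gamma)}$. This variable is integrable, because the
positive supermartingale $\xi$ satisfies $\P(\sup\xi\ge y)\le1/y$.
Consequently $\Pi^*$ is a martingale and $\E\Pi_T^*=x$.

By construction,
\[
e^{-\delta v}U'(c_v^*)=U'(K)\xi_v,\qquad
\beta e^{-\delta T}U'(X_T^*)=U'(K)\xi_T.
\]
Since $U(y)=-yU'(y)/\gamma$, it follows that
$J(a^*,c^*)=-xU'(K)/\gamma=-x^{-\gamma}u(s,0)^{1+\gamma}$. Concavity gives
\[
J(a,c)-J(a^*,c^*)\le U'(K)\,(\E\Pi_T-x)\le0.
\]
If $(a,c)$ is optimal, strict concavity implies that $c=c^*$ almost
everywhere and $X_T=X_T^*$. The supermartingale $\Pi$ then has terminal
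value $\Pi_T^*$ and constant mean, so $\Pi=\Pi^*$ and $X=X^*$. Comparing
the martingale parts in~\eqref{eq:X} gives $a=a^*$ almost everywhere.
Theorem~\ref{thm:control} is proved.

\section{Tails and moments of the optimal wealth}\label{sec:tails}

The initial spread $s$ is now fixed. Constants may depend on $s$, $m$ and
$v$.

\subsection{The quadratic term}

For $f=(f_1,f_2)\in L^2([0,v];\R^2)$, let $h^f$ solve
$\dot h+\kappa h=\varrho f_1+\bar\varrho f_2$ with $h(0)=0$. This is the
change in $S$ caused by adding the drift $f$ to $(W^1,W^2)$. Define a
self-adjoint operator $\cK_v$ by
\[
(\cK_vf,f)=\int_0^v\bigl((1+\gamma)k^2(h^f)^2-2kh^ff_1\bigr)\dd\theta.
\]
It is an integral operator with a bounded kernel. Extended by zero to the
half-line, it is continuous in $v$ in the Hilbert--Schmidt norm and tends
to zero as $v\downarrow0$. Let $\Lambda(m,v)\ge0$ be the top of the
spectrum of $m\cK_v$.

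\begin{lemma}\label{lem:spectrum}
Let $m\ne0$ and $v>0$.
\begin{enumerate}
\item[\textup{(i)}] The numbers $\Lambda(m,v)-1$ and $v-H(m)$ have the same
sign.
\item[\textup{(ii)}] The roots $m_\pm(v)$ exist and are unique, and
$\Lambda(m,v)=m/m_\pm(v)$ for $\pm m>0$.
\item[\textup{(iii)}] Let $v=H(m)$. Then $h_m(\theta)\ge\theta/C$ on
$[0,v]$. The variable $Q':=mQ_v-N^2/2-\lambda N$ is independent of the
standard normal variable $N$, and $\E e^{pQ'}<\infty$ for some $p>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $f$, let $\psi$ solve
\begin{equation}\label{eq:adjoint}
\kappa\psi-\dot\psi=m\bigl((1+\gamma)k^2h^f-kf_1\bigr),\qquad \psi(v)=0.
\end{equation}
For every $g\in L^2([0,v];\R^2)$, integration by parts gives
\[
m(\cK_vf,g)=\int_0^v\bigl(h^g(\kappa\psi-\dot\psi)-mkh^fg_1\bigr)\dd\theta
=\int_0^v\bigl(\psi(\varrho g_1+\bar\varrho g_2)-mkh^fg_1\bigr)\dd\theta.
\]
Thus $m\cK_vf=(\varrho\psi-mkh^f,\bar\varrho\psi)$. If $m\cK_vf=f$, then
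$(h^f,\psi)$ solves~\eqref{eq:system}, and so $f=\psi(0)e_m$. Conversely,
$h^{e_m}=h_m$, and $\psi_m$ satisfies the differential equation
in~\eqref{eq:adjoint} for $f=e_m$. Hence $1$ is an eigenvalue of $m\cK_v$
exactly when $\psi_m(v)=0$, and its eigenspace is then spanned by $e_m$.

(i) The function $\Lambda(m,\cdot)$ is continuous and starts from zero. It
cannot equal $1$ before $H(m)$, so it is less than $1$ there. If
$H(m)<\infty$, it equals $1$ at $H(m)$. Now let $v>H(m)$. Translate the
restriction of $e_m$ to $[0,H(m)]$ to the right by $v-H(m)$, and extend it
by zero. The resulting function has Rayleigh quotient $1$ for $m\cK_v$. It
is not a multiple of $e_m$, since it vanishes near zero while
$e_m(0)=(\varrho,\bar\varrho)$. Therefore $\Lambda(m,v)>1$.

(ii) The coefficient of $m^2$ in $\Delta_m$ is $(1-\omega)k^2>0$.
By~\eqref{eq:H}, $H(m)\to0$ as $|m|\to\infty$, so $\Lambda(m,v)>1$ for
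large $|m|$. The claim follows from (i) and the positive homogeneity of
$\Lambda$ in $m$.

(iii) The bound for $h_m$ follows from
$h_m(\theta)=\int_0^\theta e^{-\kappa_m(\theta-\tau)}\psi_m(\tau)\dd\tau$,
since $\psi_m>0$ on $[0,v)$. The variable $Q_v$ lies in the sum of the
Wiener chaoses of orders at most two, and its second-order kernel is that
of $\cK_v/2$. Diagonalizing the kernel, as in \cite[Chapter~6]{J}, gives
\[
mQ_v=m\E Q_v+\sum_{j\ge1}\Bigl(\lambda_jN_j+\frac{\nu_j}{2}(N_j^2-1)\Bigr),
\qquad \sum_j(\lambda_j^2+\nu_j^2)<\infty.
\]
Here the $N_j$ are independent standard normal variables and the $\nu_j$
are the eigenvalues of $m\cK_v$. We take $N_1=N$ and $\nu_1=1$. Let
$\bar S(\theta)=\E S_\theta$, and let $e_{m,1}$ be the first component of
$e_m$. Since $\operatorname{Cov}(S_\theta,\varsigma N)=h_m(\theta)$,
equation~\eqref{eq:adjoint} gives
\[
\varsigma\lambda_1
=m\int_0^v\bar S\bigl((1+\gamma)k^2h_m-ke_{m,1}\bigr)\dd\theta
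=\int_0^v\bar S(\kappa\psi_m-\dot\psi_m)\dd\theta
=s+\mu\int_0^v\psi_m\dd\theta.
\]
Thus $\lambda_1=\lambda$, and $Q'$ depends only on $N_2,N_3,\dots$ The
operator is compact and its top eigenvalue is simple, so there is $p>1$
with $p\sup_{j\ge2}\nu_j<1$. By Fatou's lemma,
\[
\E e^{pQ'}\le C\prod_{j\ge2}(1-p\nu_j)^{-1/2}
\exp\Bigl\{-\frac{p\nu_j}{2}+\frac{p^2\lambda_j^2}{2(1-p\nu_j)}\Bigr\}<\infty.
\qedhere
\]
\end{proof}

\subsection{The hedging term}

For a standard normal variable $N$ and $t\in\R$, let $\P_t$ be the measure
with density $e^{tN-t^2/2}$, and let $\E_t$ be its expectation. We call a
random variable $D$ \emph{negligible} if
\begin{enumerate}
\item[(a)] for every $p>0$, $\E_te^{p|D|}$ is bounded by a polynomial in
$|t|$;
\item[(b)] for all $\varepsilon,j>0$, $\P_t(|D|>\varepsilon)=O(|t|^{-j})$
as $|t|\to\infty$.
\end{enumerate}
Negligible variables form a vector space. The next lemma shows that they
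do not affect the tails we need. It is proved in
Appendix~\ref{app:laplace}.

\begin{lemma}\label{lem:laplace}
Let $\lambda,q\in\R$ and let $D$ be negligible. Let $Q'$ be independent of
$N$, with $\E e^{pQ'}<\infty$ for some $p>1$. Then
$\Xi:=N^2/2+\lambda N+q\log(1+N^2)+Q'+D$ satisfies
\[
\P(\Xi>y)\sim\sqrt{\frac2\pi}\,e^{-\lambda^2}\,\E e^{Q'}\,
(2y)^{q-1/2}e^{-y}\cosh\bigl(\lambda\sqrt{2y}\bigr),\qquad y\to\infty.
\]
\end{lemma}

We now replace the terms that contain $u$ by explicit functions of $N$.

\begin{proposition}\label{prop:hedging}
Let $v=H(m)\le T$ and use the notation~\eqref{eq:constants}. Then
\[
D_1:=R_v-(1-\omega)
\Bigl[\log\bigl(u(s,0)\Upsilon(1+N^2)\bigr)+2\kappa_mv\Bigr]
\]
is negligible. If $v<T$, so is
$D_2:=\log\bigl(u(S_v,v)\Upsilon(1+N^2)\bigr)$.
\end{proposition}

\begin{proof}
Write $h=h_m$ and $z=t/\varsigma$. Constants do not depend on $t$. By
Girsanov's theorem,
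$(\widetilde W^1,\widetilde W^2)=(W^1,W^2)-z\int_0^\cdot e_m\dd\theta$ is a
Brownian motion on $[0,v]$ under $\P_t$. The process $\widetilde S=S-zh$
solves~\eqref{eq:S} with
$\widetilde W=\varrho\widetilde W^1+\bar\varrho\widetilde W^2$ in place of
$W$. Thus the $\P_t$-law of
\[
M:=1+|N-t|+\sup_{\theta\le v}|\widetilde S_\theta|
\]
does not depend on $t$, and it has all exponential moments. The second
component of $e_m$ is $\bar\varrho(\dot h+\kappa_mh)$, so
\begin{equation}\label{eq:Rtilt}
\begin{split}
R_v&=-\bar\varrho\int_0^vA_\theta\dd\widetilde W^2_\theta
 +\frac{(1+\gamma)(1-\omega)}{2}\int_0^vA_\theta^2\dd\theta-(1-\omega)I,\\
I&:=z\int_0^vA_\theta(\dot h+\kappa_mh)\dd\theta.
\end{split}
\end{equation}

\textit{Exponential moments.}
We claim that
\begin{equation}\label{eq:occupation}
|t|\int_0^v\bigl(|A_\theta|+\br{S_\theta}^{-1}\bigr)\dd\theta
\le C(M+\log\br t).
\end{equation}
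Let $t\ne0$. By Lemma~\ref{lem:spectrum}(iii), there is $C_2$ such that
$|S_\theta|\ge|t|\theta/C_2$ for $\theta\ge\theta_0:=C_2M/|t|$. The
integrand in~\eqref{eq:occupation} is bounded. If $\theta_0\ge v/2$, then
$|t|\le CM$ and the claim follows. Otherwise we split the integral. The
interval $[0,\theta_0]$ contributes at most $CM$. On $[\theta_0,v/2]$ the
integrand is at most $C/(|t|\theta)$ by~\eqref{eq:sharp}. On $[v/2,v]$ it
is at most $C(1+\log\br t)/|t|$ by~\eqref{eq:global}. This
proves~\eqref{eq:occupation}.

From~\eqref{eq:Rtilt}, \eqref{eq:occupation} and~\eqref{eq:global} we get
\[
|D_1|+|D_2|\le C(M+\log\br t)
 +\Bigl|\int_0^vA_\theta\dd\widetilde W^2_\theta\Bigr|.
\]
Since $A$ is bounded, both variables have property~(a).

\textit{Localization.}
The event $\Omega_t=\{M\le|t|^{1/4}\}$ satisfies
$\P_t(\Omega_t^c)=O(|t|^{-j})$ for every $j$. We work on $\Omega_t$, and
$o(1)$ denotes a term that tends to zero uniformly on this event as
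$|t|\to\infty$. By~\eqref{eq:occupation},
\begin{equation}\label{eq:small}
\int_0^v\bigl(A_\theta^2+|A_\theta|+\br{S_\theta}^{-1}\bigr)\dd\theta
\le C|t|^{-3/4}.
\end{equation}
Also $\log(1+N^2)=\log t^2+o(1)$, and $S_\theta=zh(\theta)(1+o(1))$
uniformly on $[v/2,v]$. For fixed $\theta\in[v/2,v]$ with $\theta<T$,
estimate~\eqref{eq:sharp} gives
\begin{equation}\label{eq:logu}
\log u(S_\theta,\theta)=-\log\bigl(\alpha z^2h(\theta)^2\bigr)+o(1).
\end{equation}
If $v<T$, it follows that $D_2=o(1)$. This is property~(b) for $D_2$.

The bounds~\eqref{eq:sharp} hold at $(S_\theta,\theta)$ for all
$\theta\le v$, except possibly when $\theta\ge v/2$ and
$T-\theta\le Ct^{-2}\log|t|$. At those times
$|S_\theta A_\theta|\le C\log|t|$ by~\eqref{eq:global}. Since
$zh=S-\widetilde S$, we conclude from~\eqref{eq:small} that
\begin{equation}\label{eq:minus-two}
\int_0^v|zh(\theta)A_\theta+2|\dd\theta
\le\int_0^v|S_\theta A_\theta+2|\dd\theta+M\int_0^v|A_\theta|\dd\theta=o(1).
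\end{equation}
The ratio $\dot h/h$ is bounded on $[v/2,v]$. Hence~\eqref{eq:minus-two}
gives
\begin{equation}\label{eq:late}
z\int_0^vA_\theta h\dd\theta=-2v+o(1),\qquad
z\int_{v/2}^vA_\theta\dot h\dd\theta=-2\log\frac{h(v)}{h(v/2)}+o(1).
\end{equation}

\textit{The logarithmic divergence.}
Near zero, $\dot h/h$ is not integrable, and we use It\^o's formula
instead. By~\eqref{eq:u} and~\eqref{eq:sharp}, at points
$(y,\theta)\in\R\times[0,v/2]$,
\[
F:=\Bigl(\partial_\theta+\frac12\partial_y^2\Bigr)\log u
=\eta-\frac1u-(\mu+by)A-\frac n2A^2=O(\br y^{-1}).
\]
Here the limit $-2b$ of $\eta-1/u$ cancels the limit $2b$ of $-byA$. As
$dS=(z\dot h+\mu-\kappa\widetilde S)\dd\theta+d\widetilde W$, we have
\[
\log\frac{u(S_{v/2},v/2)}{u(s,0)}
=z\int_0^{v/2}A_\theta\dot h\dd\theta
+\int_0^{v/2}A_\theta\dd\widetilde W_\theta
+\int_0^{v/2}\bigl(A_\theta(\mu-\kappa\widetilde S_\theta)
 +F(S_\theta,\theta)\bigr)\dd\theta.
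\]
The last integral is $O(|t|^{-1/2})$ by~\eqref{eq:small}. Combining this
identity with~\eqref{eq:logu} and~\eqref{eq:late} gives
\[
I=-\log\bigl(u(s,0)\Upsilon t^2\bigr)-2\kappa_mv
 -\int_0^{v/2}A_\theta\dd\widetilde W_\theta+o(1).
\]
By~\eqref{eq:Rtilt} and~\eqref{eq:small}, on $\Omega_t$,
\[
D_1=-\bar\varrho\int_0^vA_\theta\dd\widetilde W^2_\theta
 +(1-\omega)\int_0^{v/2}A_\theta\dd\widetilde W_\theta+o(1).
\]
On this event both stochastic integrals have quadratic variation at most
$C|t|^{-3/4}$. The exponential martingale inequality therefore gives
\[
\P_t\bigl(\Omega_t\cap\{|D_1|>\varepsilon\}\bigr)
\le4\exp\{-\varepsilon^2|t|^{3/4}/C\}
\]
for large $|t|$. This proves property~(b) for $D_1$.
\end{proof}

\subsection{Tails and critical moments}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
The assertion about the roots is Lemma~\ref{lem:spectrum}(ii).
By~\eqref{eq:logc}, the identity $X_v^*=u(S_v,v)c_v^*$ and
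Proposition~\ref{prop:hedging},
\[
\log Z=\log\frac{x\,\Upsilon^\chi}{u(s,0)^\omega}
+\Bigl(\frac{r-\delta}{1+\gamma}+2(1-\omega)\kappa_m\Bigr)v
+Q_v+\chi\log(1+N^2)+D.
\]
The negligible variable $D$ equals $D_1$ for consumption and $D_1+D_2$ for
wealth. Multiply by $m$ and substitute $mQ_v=N^2/2+\lambda N+Q'$. By
Lemma~\ref{lem:spectrum}(iii), $\Upsilon>0$ and $\Theta=\E e^{Q'}<\infty$,
and Lemma~\ref{lem:laplace} applies with $q=m\chi$ and with the constant
terms added to $Q'$. At the level $\log y$ it gives~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $(Z,\chi)$ be as in Theorem~\ref{thm:tails}, and let $m'$ be the root
of $H(m')=v$ with the same sign as $m$. By~\eqref{eq:tail}, the tail of
$Z^{m'}$ is regularly varying with index $-1$. Hence $\E Z^m$ is finite if
$m/m'<1$ and infinite if $m/m'>1$. By Lemma~\ref{lem:spectrum}, these are
the cases $v<H(m)$ and $v>H(m)$.

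Let $v=H(m)$. Substituting $y=e^{z^2/2}$ in the integral
of~\eqref{eq:tail}, we see that $\E Z^m<\infty$ if and only if
\[
\int_1^\infty z^{2m\chi}\cosh(\lambda z)\dd z<\infty.
\]
This holds exactly when $\lambda=0$ and $m\chi<-1/2$. Finally, $\lambda=0$
means that $s=s_m$, and $s_m=0$ when $\mu=0$.
\end{proof}

\begin{remark}\label{rem:pairs}
In the pairs trading model~\eqref{eq:pairs}, put $p=m/(1+\gamma)$. Then
\[
\kappa_m=\kappa+p\omega(\kappa+r),\qquad
\Delta_m=p^2\omega(1-\omega)(\kappa+r)^2+p\omega(r^2-\kappa^2)-\kappa^2.
\]
Thus $H(1)<\infty$ if and only if $\Delta_1>0$. Formally setting $m=1$ and
$\omega=1$ in Theorem~\ref{thm:moments} reproduces
\cite[Theorem~5.5]{K}. Both sides of the threshold $\omega=1/2$ occur: for
$\gamma=1$ and $r=3\kappa$, we have $\Delta_1>0$ whenever
$\omega>1-\sqrt3/2$. Tracking error can also create an explosion. For
$\gamma=1$ and $r=1.7\kappa$, expected wealth is finite on every horizon
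under exact tracking, but $\Delta_1>0$ at $\omega=3/4$.
\end{remark}

\begin{remark}\label{rem:myopic}
The myopic rule $a=-kSX$, $c=\eta(S)X$ has wealth
$X_v=x\exp\{(r-\delta)v/(1+\gamma)+Q_v\}$. By Lemma~\ref{lem:laplace} with
$q=0$ and $D=0$, it has the same critical times as the optimal rule, but
its critical moments are always infinite. The finite critical moments in
Theorem~\ref{thm:moments} are thus due to the departure from the myopic
rule, even though the hedging demand $\varrho A$ vanishes for large
spreads.
\end{remark}

\begin{remark}\label{rem:terminal}
The exponents $m_\pm(v)$ do not depend on $\beta$, but they can change when
consumption is removed altogether. Let $\varrho=0$. The optimal position in
the terminal-wealth problem is then $a=-kSX$~\cite{KO}, and
$\log X_T=\log x+rT+Q_T+\alpha\int_0^TS_\theta^2\dd\theta$. Conditioning on
$S$ gives
\begin{align*}
\E e^{mQ_T}
&=\E\exp\Bigl\{\frac{k^2}{2}m(m+1+\gamma)\int_0^TS_\theta^2\dd\theta\Bigr\},\\
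\E X_T^m
&=(xe^{rT})^m\,
\E\exp\Bigl\{\frac{k^2}{2}m(m+1+2\gamma)\int_0^TS_\theta^2\dd\theta\Bigr\}.
\end{align*}
The first expectation explodes at $m=m_+(T)$, so the second explodes at a
strictly smaller positive order. In this case any positive weight on
consumption, however small, makes the upper tail of terminal wealth
strictly lighter.
\end{remark}

\appendix

\section{Tails of a perturbed Gaussian square}\label{app:laplace}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Let $\varphi$ be the standard normal density and put $\Xi_0=\Xi-D$.

\textit{The case $D=0$.}
Put $g(z)=z^2/2+\lambda z+q\log(1+z^2)$. For large $y$, the set
$\{g\le y\}$ is an interval with endpoints
$z_\pm=\pm\sqrt{2y}-\lambda+o(1)$. From $g(z_\pm)=y$ we get
\[
\sqrt{2\pi}\,\varphi(z_\pm)=e^{-y+\lambda z_\pm}(1+z_\pm^2)^q
\sim(2y)^qe^{-y\pm\lambda\sqrt{2y}-\lambda^2}.
\]
Mills' ratio then gives
\[
\P(g(N)>y)\sim\sqrt{\frac2\pi}\,e^{-\lambda^2}(2y)^{q-1/2}e^{-y}
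\cosh\bigl(\lambda\sqrt{2y}\bigr).
\]
We use Breiman's lemma~\cite{B} in the following form. Let $Z_1,Z_2\ge0$ be
independent, let the tail of $Z_1$ be regularly varying with index $-1$,
and let $\E Z_2^p<\infty$ for some $p>1$. Then
$\P(Z_1Z_2>y)\sim\E Z_2\,\P(Z_1>y)$. Taking $Z_1=e^{g(N)}$ and
$Z_2=e^{Q'}$ proves the assertion for $\Xi_0$.

\textit{Removal of $D$.}
Fix $\varepsilon>0$ and put
$B_y=\{\max(\Xi,\Xi_0)>y,\ |D|>\varepsilon\}$. Then
\[
\P(\Xi_0>y+\varepsilon)-\P(B_y)\le\P(\Xi>y)
\le\P(\Xi_0>y-\varepsilon)+\P(B_y).
\]
By the first part,
$\P(\Xi_0>y\pm\varepsilon)\sim e^{\mp\varepsilon}\P(\Xi_0>y)$. Since
$\varepsilon$ is arbitrary, it is enough to show that
\begin{equation}\label{eq:bad}
\P(B_y)=O\bigl(y^{-j}e^{-y+|\lambda|\sqrt{2y}}\bigr)
\qquad\text{for every }j>0.
\end{equation}

Let $z_y\le\sqrt{2y}$ be the positive root of $z^2/2+|\lambda|z=y$. Define
\[
d:=\frac{N^2}{2}+|\lambda N|-y,\qquad
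G:=|q|\log(1+N^2)+\max(Q',0)+|D|.
\]
On $B_y$ we have $d>-G$. The factorization
$d=(|N|-z_y)\bigl((|N|+z_y)/2+|\lambda|\bigr)$ shows that
$\bigl||N|-z_y\bigr|\le2|d|/z_y$. Fix $p_0\in(1,\min\{p,2\})$. For all
sufficiently large $y$,
\[
(|\lambda|+1)\bigl||N|-z_y\bigr|\le(p_0-1)|d|.
\]
Since $-d+(p_0-1)|d|\le p_0G$ on $B_y$, on this event
\[
-\frac{N^2}{2}=-y-d+|\lambda N|
\le-y+|\lambda|z_y+p_0G-\bigl||N|-z_y\bigr|.
\]
Now use $\int_\R e^{tN-t^2/2}\dd t=1/\varphi(N)$, Tonelli's theorem and
$\bigl||N|-z_y\bigr|\ge\bigl||t|-z_y\bigr|-|N-t|$. They give
\begin{align*}
\P(B_y)&=\int_\R\E_t[\varphi(N)\mathbf 1_{B_y}]\dd t\\
&\le e^{-y+|\lambda|z_y}\int_\R e^{-||t|-z_y|}\,
\E_t\bigl[e^{p_0G+|N-t|}\mathbf 1_{\{|D|>\varepsilon\}}\bigr]\dd t.
\end{align*}
Under $\P_t$, the variable $N-t$ is standard normal and $Q'$ keeps its law.
As $p_0<p$, H\"older's inequality and properties (a) and (b) bound the last
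expectation by $C_j\br t^{-2j}$ for every $j$. The integral is therefore
$O(z_y^{-2j})=O(y^{-j})$, which proves~\eqref{eq:bad}.
\end{proof}

\end{document}
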